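# On the undecidability of the local convergence rate of Broyden's method for complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Broyden's method with full steps, applied in exact arithmetic to the Min reformulation of a complementarity problem, is studied inside its region of superlinear convergence. A single linear problem with a rational symmetric positive definite matrix and a degenerate solution is constructed for which finite termination is undecidable. This holds for rational initial data arbitrarily close to the solution and to the true Jacobian. For a fixed problem with one quadratic component, started with the exact Jacobian, it is undecidable whether the iterates have Q-order $(1+\sqrt5)/2$ or R-order one. The dimensions of both problems are fixed but large.

*Keywords:* Complementarity problems; Broyden's method; Degenerate solutions; Finite termination; Undecidability

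## 1. Introduction

Given a continuously differentiable map $F=(f_1,\dots,f_n):\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for $x\ge0$ with $F(x)\ge0$ and $\langle x,F(x)\rangle=0$. When $F$ is affine it is called an LCP. Its solutions are the zeros of the Min function

$$G(x)=\min\{x,F(x)\}.$$

A solution $x^*$ is degenerate if $x_i^*=f_i(x^*)=0$ for some $i$. Sun and Han [15], and Lopes, Martínez and Pérez [12], studied quasi-Newton methods that keep an approximation $A_k$ of the Jacobian of $F$ and build the iteration matrix from its rows and those of the identity. Under a nonsingularity assumption, Theorem 2.6 of [12] gives superlinear convergence for least-change secant updates when $(x^0,A_0)$ is close to $(x^*,F'(x^*))$. Degeneracy is allowed, but no order of convergence is obtained.

For Broyden's update there is a natural candidate for an improvement. Gay [6] proved that Broyden's method, when well defined, solves a nonsingular linear system in at most $2n$ steps, and that it is locally $2n$-step quadratically convergent on smooth nonsingular systems. Both facts extend to nondegenerate solutions of the NCP. At a degenerate solution there are only finitely many choices of rows, and Newton's method for a regular LCP still terminates locally in one step (see [5,7]). One might therefore expect Gay's theorem to hold with a larger constant, or at least expect a test on the initial data that tells when its conclusions hold.

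In this work we show that neither exists. For Broyden's update, full steps and exact arithmetic, we prove the following.

- For one fixed rational LCP with a symmetric positive definite matrix, finite termination is undecidable in every neighborhood of $(x^*,F'(x^*))$. No computable function of the initial data bounds the length of the terminating runs.
- For one fixed NCP with a single quadratic component and $A_0=F'(x^0)$, the order of convergence is undecidable in every neighborhood of $x^*$.
- If $A_0$ is not required to be close to $F'(x^*)$, it is undecidable for the same LCP whether the method converges or meets a singular matrix.

Explicit superlinear upper bounds for Broyden's method on smooth systems are given in [9], and a BFGS trajectory of Q-order one is constructed in [10]. Away from the solution, Newton's method for piecewise linear systems can cycle, even for P-matrices or positive definite data [1,2]. Its interpretation as a finite automaton, which we use, appears in [7]. The simulation of machines by piecewise affine maps is classical [3,8] and has recently been carried over to predictive control [11]. Here the iteration is prescribed, it is converging superlinearly, and the unbounded memory is supplied by the secant update. We know of no published undecidability result for a secant method.

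Section 2 recalls the algorithm and the nondegenerate case. In Section 3 we simulate a counter machine by orthogonal projections. In Section 4 we construct an LCP whose choices of rows select these projections. Section 5 shows that Broyden's method follows the simulation, and Section 6 contains the main theorems. Section 7 discusses their scope.

Our notation is as follows. Norms are Euclidean or spectral, $\boldsymbol e_i$ is the $i$th canonical vector of $\mathbb R^n$, and $P(d)=I-dd^T/\|d\|^2$. Signs $\pm$ are identified with $\pm1$. We also need two definitions.

**Definition 1.1.** A sequence $x^k\to x^*$ has *Q-order* $q>1$ if $\|x^{k+1}-x^*\|/\|x^k-x^*\|^q$ has a finite positive limit. It has *R-order one* if $\limsup_k\|x^k-x^*\|^{1/q^k}=1$ for every $q>1$.

**Definition 1.2.** A *counter machine* has finitely many counters with values in $\mathbb N$, a halting label $0$, and finitely many labelled instructions of two forms: "increase $c$ and go to $j$", and "if $c=0$ go to $j$, otherwise decrease $c$ and go to $j'$". On input $m$ it starts at label $1$, with $m$ in the first counter and zero in the others.

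There is a counter machine whose set of halting inputs is undecidable [13]. We fix one and call it *the machine*.

## 2. Broyden's method for $G(x)=0$

The following is Algorithm 2.1 of [12] with Broyden's update.

**Algorithm 2.1.** Given $x^0$ and $A_0$, repeat for $k=0,1,\dots$ while $G(x^k)\ne0$:

$$x^{k+1}=x^k-B_k^{-1}G(x^k),\qquad s^k=x^{k+1}-x^k,$$

$$A_{k+1}=A_k+\frac{\big(F(x^{k+1})-F(x^k)-A_ks^k\big)(s^k)^T}{\|s^k\|^2}.$$

The $i$th row of $B_k$ is $\boldsymbol e_i^T$ if $x_i^k<f_i(x^k)$, and the $i$th row of $A_k$ if $x_i^k>f_i(x^k)$. Either is allowed at a tie.

In our examples $F'$ is Lipschitz continuous and $F'(x^*)$ is positive definite. Hence assumptions (A1)–(A5) of [12] hold and the algorithm is locally superlinearly convergent. No ties will occur before termination.

For comparison, suppose that such a solution is nondegenerate and has $p\ge1$ positive components. Locally, the first step sets the other components to zero. The remaining steps are those of the ordinary Broyden method for $p$ smooth equations. By [6], an affine problem is then solved in at most $2p+1$ steps, and a nonlinear one is solved with $2p$-step quadratic convergence.

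## 3. Counting with orthogonal projections

### 3.1. A normal form for the machine

Let $\Delta_1,\dots,\Delta_{r-1}\in\mathbb Z^r$. A *pass* acts on $N\in\mathbb Z^r$ as follows. For $i=1,\dots,r-1$ in turn, if $N_i>0$, then command $i$ *fires* and replaces $N$ by $N+\Delta_i$. After this, the process stops if $N_r>0$.

**Lemma 3.1.** *There are fixed $r,\Delta_1,\dots,\Delta_{r-1}$ and an initial vector computable from $m$ such that repeated passes stop if and only if the machine halts on $m$. Moreover, $N_i\le0$ immediately after command $i$ fires, and no command fires in two consecutive passes.*

**Proof.** We may assume that no instruction jumps to itself, by taking two copies of the program and letting them alternate. For each label $j$ introduce variables $T_j,T_j'$. Exactly one of all these variables holds a token, that is, equals $1$, and the others equal $0$. Initially $T_1=1$.

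Each command has a linear guard and fires when the guard is positive. First list, for each $j$, a command with guard $T_j'$ that moves the token to $T_j$. Then list the following commands for each instruction $i$.

- An increment has guard $T_i$. It increases $c$ and moves the token to $T_j'$.
- A conditional instruction gives two consecutive commands. The first has guard $T_i-c$ and moves the token to $T_j'$. The second has guard $T_i$, decreases $c$, and moves the token to $T_{j'}'$.

Let $N$ consist of the values of the guards, followed by $T_0$. Each command adds a constant vector to $N$ and makes its own guard nonpositive. Until the token reaches $T_0$, each pass executes exactly one instruction, and consecutive instructions are different. □

### 3.2. The graph

We now define finitely many vectors, called *nodes*, in a coordinate space $H$. The vectors $a_i,b_i,z,z_i,z_i',w,w',h$ introduced below are distinct and form the canonical basis of $H$. The $a_i$, $b_i$ $(1\le i\le r)$ and the vectors $w$ are called *registers*. The others, except $h$, are *auxiliary*.

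When a vector $v$ is replaced by $P(d)v$, we call $\langle v,d\rangle$ the *signal* of $d$. Nodes come in three kinds of groups, each with its own auxiliary vectors. In describing their action we assume that $v$ is orthogonal to these auxiliary vectors. Let $\tau>0$ be rational and $\kappa=1/(1+\tau^2)$.

A *shift* of a register $a\in\{a_i,b_i\}$ has the nodes $z+\tau a$ and $z$. With $\alpha=\langle v,a\rangle$, their successive signals are $\tau\alpha$ and $-\kappa\tau\alpha$. The two projections multiply $\alpha$ by $\kappa$.

*Test $i$* has the nodes

$$a_i+z_i,\qquad \tfrac12(b_i+z_i'),\qquad \tfrac13(z_i+z_i'),\qquad z_i'-z_i.$$

With $\alpha_i=\langle v,a_i\rangle$ and $\beta_i=\langle v,b_i\rangle$, the signals are

$$\alpha_i,\qquad \tfrac12\beta_i,\qquad -\tfrac16(\alpha_i+\beta_i),\qquad \tfrac12(\alpha_i-\beta_i),$$

and both $\alpha_i$ and $\beta_i$ are halved.

A *relay pair* with signs $(\pi,\pi')$ has its own register $w$ and the nodes $\pi(w+w')$ and $-\pi'w'$. With $\gamma=\langle v,w\rangle$, the signals are $\pi\gamma$ and $\pi'\gamma/2$, and $\gamma$ is halved.

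In each case the auxiliary coordinates return to zero and no other coordinate changes. Nodes of shifts and tests are called *working nodes*.

All register coordinates will be positive, and $N$ is stored through

$$\frac{\alpha_i}{\beta_i}=\frac{1+\kappa}{2}\,\kappa^{-N_i}.\tag{1}$$

A shift of $b_i$ increases $N_i$ by one, and a shift of $a_i$ decreases it by one. Test $i$ preserves $N$, and its last signal is positive if $N_i>0$ and negative otherwise.

Put $\Delta_r=0$. For $i=1,\dots,r$, list the following groups:

1. shifts that subtract $\Delta_i$ from $N$;
2. a relay pair with signs $(+,+)$, whose second node is called $o_i$;
3. shifts that add $\Delta_i$ to $N$, followed by test $i$;
4. a relay pair with signs $(-,+)$.

Next, place each working node between the two nodes of a new relay pair with signs $(+,\pi')$. Take $\pi'=-$ for the second node of a shift and the third node of a test, and $\pi'=+$ otherwise. Item 3 with these relay nodes is the $i$th *body*, and its last node is called $t_i$.

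Join all these nodes, in order, into a directed cycle. An edge of the cycle has label $-$ if it leaves one of the following: a node $t_i$, the first node of item 4, or the second node of a relay pair with $\pi'=-$. Its other edges have label $+$.

Finally, add the node $h$ and the following edges with label $+$: from $t_i$ to the first node of the $i$th body for $i<r$, from $t_r$ to $h$, and from $h$ to itself.

If $S$ is the total number of shifts, fix $\tau$ so that $\kappa^{2S}\ge0.9$. Let $H'$ be the orthogonal complement of $h$ in $H$, and let $\mathcal C\subset H'$ be the span of the registers. Nothing so far depends on $m$. From now on, constants and $O(\cdot)$ bounds depend only on the fixed construction.

### 3.3. The ideal run

Given $m$, define a rational $\bar v^0\in\mathcal C$ by (1) for the initial vector of Lemma 3.1, with $\max\{\alpha_i,\beta_i\}=1$ and all relay registers equal to $1$. Let $\omega=\omega(m)\in(0,1]$ be its least register coordinate.

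The *ideal run* starts at the first node $d^0$ of the cycle with $\sigma_0=+$. It follows the edge from $d^k$ with label $\sigma_k$ to obtain $d^{k+1}$, and sets

$$\sigma_{k+1}=\sigma_k\operatorname{sgn}\langle\bar v^k,d^k\rangle,\qquad \bar v^{k+1}=P(d^k)\bar v^k.$$

It ends at the first index $K$ with $d^K=h$. If there is none, $K=\infty$. Each return to $d^0$ completes a pass. Let $p(k)$ be the number of passes completed at index $k$.

**Lemma 3.2.** *The ideal run is well defined, and $K<\infty$ if and only if the machine halts on $m$. In that case $\sigma_{K-1}=\sigma_K=+$. Moreover:*

(a) *A completed pass visits each node other than $h$ once or twice. The product of its projections maps $H'$ into $\mathcal C$ and is diagonal on $\mathcal C$.*

(b) *The first $p$ passes multiply the coordinate of each register $a$ by a factor $\mu_a(p)$ with $\frac12(0.3)^p\le\mu_a(p)\le2^{-p}$.*

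(c) *There are constants $c,C>0$ such that, for $k<K$,*

$$c\,\omega\,(0.3)^{p(k)}\le|\langle\bar v^k,d^k\rangle|\le C\,2^{-p(k)}.$$

(d) *If the register coordinates at the start of a pass undergo relative changes of size at most $t$, and the same nodes are visited, then each signal of that pass undergoes a relative change $O(t)$.*

**Proof.** A relay pair is orthogonal to all other nodes, so it does not disturb the group in which it is inserted. The sign is $+$ at every working node. When such a node has a negative signal, the next relay node restores the sign, except at $t_i$.

At $t_i$ the sign is $+$ exactly when $N_i>0$, and the signal is positive. If the sign is $-$, the run leaves the body and item 4 restores it. These signs agree with the labels of the edges.

Thus, for $i<r$, the run subtracts $\Delta_i$ and then repeatedly adds $\Delta_i$ until $N_i\le0$. By Lemma 3.1 this executes command $i$. The body is traversed twice if the command fires and once otherwise. The run reaches $h$ exactly when the process of Lemma 3.1 stops.

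In a completed pass, the last visit to each group annihilates its auxiliary coordinates, whatever the incoming vector. Later projections do not change them. Together with the formulas of Section 3.2, this proves (a).

In $p$ passes a command fires at most $(p+1)/2$ times. Hence

$$2^{-p}\ge\mu_a(p)\ge(0.9)^p\,2^{-p-(p+1)/2}\ge\tfrac12(0.3)^p.$$

Finally, every signal is a fixed nonzero multiple of a register coordinate on entry to its group, or of $\alpha_i\pm\beta_i$. By (1), $|\alpha_i-\beta_i|/(\alpha_i+\beta_i)$ is bounded away from zero. Within a pass, register coordinates change by bounded factors. This gives (c) and (d). □

Subtracting $\Delta_i$ only to add it again ensures that every node other than $h$ is visited in every completed pass. This will prevent old errors from outlasting the signals.

## 4. The construction of the matrix

There is a rational linear functional $\ell$ on $H$ that equals $1$ at every node. Indeed, put $\ell(a_i)=\ell(b_i)=0$, $\ell(z)=\ell(z_i)=\ell(h)=1$ and $\ell(z_i')=2$, and observe that each relay pair is a basis of its own plane.

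The next definition describes the values of $x_i$ and $f_i$ at a degenerate index.

**Definition 4.1.** A *switch* is a pair $(X,Y)$ of rational linear functionals on $H$ such that exactly one of them vanishes at each node and, for every edge $d\to d'$ with label $\sigma$,

$$Y(d')=0\iff\sigma\big(X(d)-Y(d)\big)>0.$$

Exchanging $X$ and $Y$, or multiplying either by a positive rational number, gives another switch.

We shall use Finsler's lemma (see [4]): if a quadratic form $Q'$ is positive semidefinite and $Q$ is positive definite on the kernel of $Q'$, then $Q+RQ'$ is positive definite for all large $R$.

**Lemma 4.1.** *There are finitely many switches $(X_j,Y_j)$ such that the quadratic form $\sum_jX_jY_j$ is positive definite on $\ker\ell$.*

**Proof.** In this proof $h$ is counted as a relay node. Let $W$ be the span of the working nodes. A functional on $H$ can be prescribed independently on $W$ and at each relay node. Functionals on $W$ are extended by zero at the relay nodes. Let $\ell_W$ be the restriction of $\ell$ to $W$, extended in this way. For a relay node $g$, let $\chi_g$ equal $1$ at $g$ and $0$ at all other nodes. Then $\ell=\ell_W+\sum_g\chi_g$.

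Call a quadratic form *attainable* if it is a limit of products $XY$ of switches. Positive definiteness is an open condition, so it suffices to find a positive rational combination of attainable forms that is positive definite on $\ker\ell$.

Partition the nodes into the following classes: the set $E$ of predecessors of working nodes, the sets $\{o_i,t_i\}$ for $i<r$, the set $\{t_r,h\}$, and singletons. All predecessors of a node $d$ lie in one class $C(d)$, and all edges entering $d$ have the same label $\sigma(d)$. A working node has one predecessor and $\sigma(d)=+$.

Let $u$ assign a nonzero rational number to each node, with constant sign on each two-element class. For any predecessor $d^-$ of $d$, put $\lambda(d)=\sigma(d)\operatorname{sgn}u(d^-)$ and

$$\big(X(d),Y(d)\big)=\begin{cases}(u(d),0)&\text{if }\lambda(d)=+,\\ (0,-u(d))&\text{if }\lambda(d)=-.\end{cases}\tag{2}$$

This defines a switch whenever $X$ and $Y$ extend linearly to $H$. They do so if $u$ is linear and has constant sign on $E$, because $\lambda$ is then constant on the working nodes.

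*Step 1. For distinct relay nodes $g,g'$, the form $-\chi_g\chi_{g'}$ is attainable.*

We find a linear $u$ as above, with constant sign on $E$, such that $u(g)=u(g')=1$ and $\lambda(g)\ne\lambda(g')$. If $\sigma(g)\ne\sigma(g')$, take $u=\ell$.

Otherwise $C(g)\ne C(g')$, since a class other than $E$ and a label determine the head of an edge. One of these two classes contains neither $g$ nor $g'$. To see this, note that $g\in C(g)$ only for $g=h$. Also, $g'\in C(g)$ together with $g\in C(g')$ would give a cycle of length two after the two-element classes are contracted. But the cycles of the contracted graph, apart from the loop at $h$, all contain a complete test.

Suppose that $C(g)$ contains neither node. Make $u$ negative on $C(g)$, and positive on $C(g')$ and at all remaining relay nodes. This prescribes the sign at no more than two working nodes. Two distinct nodes are linearly independent because $\ell=1$ at both. So some rational functional on $W$ has the prescribed signs and vanishes at no working node.

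In either case, multiply the values of $u$ outside $\{g,g'\}$ by a rational $t\downarrow0$. The products $XY$ given by (2) tend to $-\chi_g\chi_{g'}$.

*Step 2. For every relay node $g$, the form $-\chi_g\ell_W$ is attainable.*

Put $u=1$ at $g$ and at the working nodes, and $u=\pm t$ elsewhere. The negative values are placed:

- nowhere, if $\sigma(g)=-$;
- on $E$, if $\sigma(g)=+$ and $g\notin E$;
- on $C(g)$, if $\sigma(g)=+$ and $g\in E$.

In the last case $C(g)$ consists of relay nodes outside $E$. In all cases $\lambda(g)$ is opposite to the common value of $\lambda$ on the working nodes. Let $t\downarrow0$.

*Step 3. If $X,Y$ are rational functionals on $W$ and exactly one vanishes at each working node, then $XY$ is attainable.*

Put $u=X-Y$ at the working nodes. At a node of $E$, put $u=t$ if $Y$ vanishes at its successor, and $u=-t$ otherwise. Put $u=t$ elsewhere. Then (2) reproduces $X,Y$ at the working nodes, so it defines a switch. Let $t\downarrow0$.

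*Step 4. Combination.*

By Steps 1 and 2, the form

$$Q_1=\ell_W^2+\sum_g\chi_g^2-\ell^2$$

is a sum of attainable forms. On $\ker\ell$ it is positive semidefinite, with kernel $W\cap\ker\ell$.

For each shift let $Z$ be the coordinate along its vector $z$. It equals $1$ at the two nodes of that shift and $0$ at all other nodes, so Step 3 applies to $(\ell_W-Z,-Z)$. Let $Q_2$ be the sum of these products. On $W\cap\ker\ell$ we have $Q_2=\sum Z^2$. Its kernel there is $W_0\cap\ker\ell$, where $W_0$ is spanned by the $a_i,b_i,z_i,z_i'$.

The test nodes form a basis of $W_0$. For each functional $D$ of the dual basis, put $(X,Y)=(\ell-D,-D)$ on $W_0$. For a shift with nodes $z+\tau a$ and $z$, the numbers $X(\tau a)$ and $Y(\tau a)$ have a common value $\gamma$. Extend the pair by

$$\big(X(z),Y(z)\big)=\begin{cases}(0,-\gamma)&\text{if }\gamma\ne0,\\(1,0)&\text{if }\gamma=0.\end{cases}$$

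Its value at $z+\tau a$ is then $(\gamma,0)$ or $(1,0)$, so Step 3 applies. The sum $Q_3$ of these products equals $\sum D^2$ on $W_0\cap\ker\ell$, where it is positive definite.

Two applications of Finsler's lemma give positive integers $R_1,R_2$ for which $R_1Q_1+R_2Q_2+Q_3$ is positive definite on $\ker\ell$. □

The switches can now be assembled into one matrix.

**Lemma 4.2.** *There are a rational symmetric positive definite $n\times n$ matrix $M$, a vector $x^*\in\{0,1\}^n$ with $x_1^*=1$, and a rational linear isometry identifying $H$ with a subspace of $\mathbb R^n$, such that every edge $d\to d'$ with label $\sigma$ satisfies:*

(a) *$(Md')_1=1$, and $(Md')_i=0$ for every other $i$ with $x_i^*=1$.*

(b) *If $x_i^*=0$, then $\sigma(d_i-(Md)_i)\ne0$. If this number is positive, then $(Md')_i=0$. If it is negative, then $d_i'=0$.*

**Proof.** Add to the switches of Lemma 4.1 their exchanged pairs. The bilinear form $\sum_jX_j(c)Y_j(c')$ becomes symmetric. Choose an integer $R$ such that $R\ell^2+\sum_jX_jY_j$ is positive definite on $H$.

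For small rational $t>0$, the form

$$\|c\|^2-t^2R^2\ell(c)^2-t^2\sum_jX_j(c)^2$$

is rational and positive definite. By rational diagonalization and the four-square theorem, it equals $\|Lc\|^2$ for some rational matrix $L$. Define

$$\mathcal Xc=\big(tR\ell(c),\,(tX_j(c))_j,\,Lc\big),\qquad \mathcal Yc=\big(\ell(c),\,(Y_j(c))_j,\,0\big).$$

Then $\mathcal X^T\mathcal X=I$, and $\mathcal X^T\mathcal Y$ is symmetric positive definite. We use the multiple-secant BFGS formula [14]:

$$M=\mathcal Y(\mathcal X^T\mathcal Y)^{-1}\mathcal Y^T+\big(I-\mathcal X\mathcal X^T\big).$$

It gives $M\mathcal X=\mathcal Y$. Both summands are positive semidefinite. A common null vector has the form $\mathcal Xc$ with $\mathcal Y^T\mathcal Xc=0$, and hence is zero. Thus $M$ is positive definite.

Identify $c$ with $\mathcal Xc$. Let $x_i^*=0$ at the coordinates given by switches and $x_i^*=1$ at the others. Then (a) follows from $\ell(d')=1$, and (b) from Definition 4.1. □

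## 5. The local behavior of the algorithm

For $\theta\in\{0,1\}$ let

$$F_\theta(x)=M(x-x^*)+\theta\|x-x^*\|^2\boldsymbol e_1.$$

The point $x^*$ solves the corresponding complementarity problem, and $F_\theta'(x^*)=M$. We first compute one iteration.

**Lemma 5.1.** *There is $\bar y>0$ with the following property. Suppose that*

$$x^k=x^*+y_kd^k,\qquad A_k=M+\boldsymbol e_1(v^k)^T,\qquad 0<|y_k|\le\bar y,$$

*and that $d^k\to d^{k+1}$ is an edge with label $\operatorname{sgn}y_k$. Then $B_k$ is nonsingular if and only if $1+\langle v^k,d^{k+1}\rangle\ne0$. In that case $x^{k+1}=x^*+y_{k+1}d^{k+1}$ and $A_{k+1}=M+\boldsymbol e_1(v^{k+1})^T$, where*

$$y_{k+1}=y_k\,\frac{\langle v^k,d^k\rangle-\theta y_k\|d^k\|^2}{1+\langle v^k,d^{k+1}\rangle},\tag{3}$$

$$v^{k+1}=P(s^k)v^k+\theta\big(I-P(s^k)\big)\big(y_kd^k+y_{k+1}d^{k+1}\big).\tag{4}$$

**Proof.** For small $\bar y$, the rows of $A_k$ are selected at all indices with $x_i^*=1$. Also, the first component of $G(x^k)$ is $y_k+\theta y_k^2\|d^k\|^2\ne0$.

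Let $J$ be the matrix obtained by the same selection with $M$ in place of $A_k$. Its determinant is a principal minor of $M$, so it is nonsingular. Lemma 4.2 gives $Jd^{k+1}=\boldsymbol e_1$. Therefore

$$B_k=J+\boldsymbol e_1(v^k)^T=J\big(I+d^{k+1}(v^k)^T\big),$$

which proves the first assertion. Since $G(x^k)=y_kJd^k+\theta y_k^2\|d^k\|^2\boldsymbol e_1$,

$$B_k(x^{k+1}-x^*)=\big(y_k\langle v^k,d^k\rangle-\theta y_k^2\|d^k\|^2\big)\boldsymbol e_1.$$

This yields (3). Formula (4) follows from

$$F_\theta(x^{k+1})-F_\theta(x^k)-A_ks^k=\big\langle\theta(y_kd^k+y_{k+1}d^{k+1})-v^k,\ s^k\big\rangle\boldsymbol e_1.\qquad\square$$

The step $s^k$ is only approximately parallel to $d^k$. The next lemma shows that the resulting errors never change a sign.

**Lemma 5.2.** *There is a rational $c_0>0$, independent of $m$, with the following property. Let $0<\delta\le c_0\omega$ and $\eta\in\mathbb R$. Start Algorithm 2.1 for $F_\theta$ from*

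$$x^0=x^*+y_0d^0,\qquad A_0=M+\boldsymbol e_1(u^0+\eta h)^T,$$

*where $0<y_0\le\delta^2$, $u^0\in H'$ and $\|u^0-\delta\bar v^0\|\le\delta^2$. Let $d^k,\sigma_k,\bar v^k,K$ refer to the ideal run. Then, for every $k<K$, the iterate $x^k$ is defined and*

$$x^k=x^*+y_kd^k,\qquad \operatorname{sgn}y_k=\sigma_k,\qquad |y_k|\le4^{-k}\delta^2,$$

$$v^k=u^k+\eta h,\qquad u^k\in H',\qquad \|u^k\|\le2\sqrt n\,\delta\,2^{-p(k)},$$

$$\frac12\le\frac{\langle v^k,d^k\rangle-\theta y_k\|d^k\|^2}{\delta\langle\bar v^k,d^k\rangle}\le2.\tag{5}$$

**Proof.** Let $k<K$ and assume the assertions for all $j<k$. The nodes $d^0,\dots,d^k$ lie in $H'$. So the component $\eta h$ has no effect in (3) and is preserved by (4).

For small $c_0$, the denominators in (3) lie in $[1/2,2]$. By (5), each $y_{j+1}$ has the required sign. Moreover,

$$\rho_j:=y_{j+1}/y_j=O(\delta2^{-p(j)}),$$

so $|\rho_j|\le1/4$. It remains to prove the bound on $u^k$ and (5).

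The step $s^j$ is parallel to $d^j-\rho_jd^{j+1}$. Hence $P(s^j)=P(d^j)+O(|\rho_j|)$. Since $p(j)\le j$, (4) gives

$$u^{j+1}=P(d^j)u^j+O(\delta^24^{-p(j)}).\tag{6}$$

Let $p=p(k)$, and let $u^{(q)}$ be the value of $u^j$ after $q\le p$ passes. Write $\Pi_q$ for the product of the ideal projections of the next pass. Passes have bounded length, so

$$u^{(q+1)}=\Pi_qu^{(q)}+O(\delta^24^{-q})\qquad(q<p).$$

By Lemma 3.2(a) and the initial condition, the distance from $u^{(q)}$ to $\mathcal C$ is $O(\delta^24^{-q})$ for all $q\le p$. Since $\Pi_q$ is diagonal on $\mathcal C$, each register $a$ satisfies

$$\langle u^{(q+1)},a\rangle=\frac{\mu_a(q+1)}{\mu_a(q)}\langle u^{(q)},a\rangle+O(\delta^24^{-q}).$$

Divide by $\mu_a(q+1)$ and sum over $q<p$. By Lemma 3.2(b), the errors are dominated by a multiple of $\delta^2\sum_q(0.25/0.3)^q$. Thus

$$\langle u^{(p)},a\rangle=\delta\,\mu_a(p)\langle\bar v^0,a\rangle\big(1+O(\delta/\omega)\big).$$

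Consequently $u^{(p)}=\delta\tilde v+O(\delta^24^{-p})$, where $\tilde v\in\mathcal C$ has the ideal coordinates up to relative errors $O(\delta/\omega)$. In particular $\|\tilde v\|\le\sqrt n\,2^{-p}(1+O(\delta/\omega))$.

Apply (6) along the current pass. Projections do not increase norms, so the bound on $u^k$ follows for small $c_0$. Lemma 3.2(d) gives

$$\langle v^k,d^k\rangle-\theta y_k\|d^k\|^2=\delta\langle\bar v^k,d^k\rangle\big(1+O(\delta/\omega)\big)+O(\delta^24^{-p}).$$

By Lemma 3.2(c), the last term is also a relative error $O(\delta/\omega)$. This proves (5). None of the constants depends on $k$ or $m$. □

**Corollary 5.1.** *If $K=\infty$ in Lemma 5.2, the algorithm never terminates and converges superlinearly with R-order one. More precisely, there are $c_1,c_2>0$ such that, for all large $k$,*

$$e^{-c_2k^2}\le\|x^k-x^*\|\le e^{-c_1k^2}.\tag{7}$$

**Proof.** By (3) and (5), $|y_{k+1}/y_k|$ is within a factor $4$ of $\delta|\langle\bar v^k,d^k\rangle|$. Multiply the bounds of Lemma 3.2(c), using that $p(k)/k$ is bounded above and away from zero for large $k$. □

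## 6. Undecidability results

We begin with the affine case.

**Theorem 6.1.** *Consider the fixed LCP given by $F_0(x)=M(x-x^*)$. From $m\in\mathbb N$ and a rational $\varepsilon>0$ one can compute rational $x^0,A_0$, with*

$$\|x^0-x^*\|\le\varepsilon,\qquad\|A_0-M\|\le\varepsilon,\tag{8}$$

*such that $A_0$ differs from $M$ only in its first row, Algorithm 2.1 is well defined, and:*

(a) *if the machine halts on $m$, the algorithm reaches $x^*$ in finitely many steps;*

(b) *otherwise it never reaches $x^*$, and converges superlinearly at the rate (7).*

**Proof.** In Lemma 5.2 take $\theta=\eta=0$, $y_0=\delta^2$ and $u^0=\delta\bar v^0$. Choose a rational $\delta\le c_0\omega$ so small that (8) holds and $\|v^0\|<\lambda_{\min}(M)$. This choice is computable because the constants are fixed. By (4), $\|v^k\|$ does not increase, so the symmetric part of $A_k$ stays positive definite and $B_k$ is nonsingular.

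Part (b) is Corollary 5.1. If $K<\infty$, then (3) and (5) give $x^K=x^*+y_Kh$ with $0<y_K\le\delta^2$. Lemma 5.1, applied to the loop at $h$, gives $x^{K+1}=x^*+y_{K+1}h$ with $|y_{K+1}|\le y_K$.

If $y_{K+1}=0$, we are done. Otherwise, since $s^K$ is parallel to $h$, (4) gives $\langle v^{K+1},h\rangle=0$. Hence

$$A_{K+1}(x^{K+1}-x^*)=F_0(x^{K+1}).$$

Identity rows are selected only where $x_i^*=0$. It follows that $B_{K+1}(x^{K+1}-x^*)=G(x^{K+1})$, so $x^{K+2}=x^*$. □

**Corollary 6.1.** *Fix any $\varepsilon>0$. No algorithm decides, for rational data satisfying (8), whether Algorithm 2.1 terminates on this LCP. No computable function of these data bounds the number of steps of the runs that terminate.*

**Proof.** A decision procedure would decide whether the machine halts. A computable bound would give such a procedure, since the iteration can be carried out in rational arithmetic. □

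The next theorem shows that the phenomenon depends neither on exact termination nor on a freely chosen $A_0$. Let $\mathbf 1=(1,\dots,1)$ and define on $\mathbb R^{2n}$

$$\widehat F(x,\zeta)=\Big(F_1(x)+\langle\zeta-\mathbf 1,\,x-x^*\rangle\boldsymbol e_1,\ \ \zeta-\mathbf 1\Big).$$

This map has rational coefficients. Its first component is quadratic and the others are affine. The point $(x^*,\mathbf 1)$ solves its NCP, and the Jacobian there is $\operatorname{diag}(M,I)$.

**Theorem 6.2.** *From $m\in\mathbb N$ and a rational $\varepsilon>0$ one can compute a rational starting point within $\varepsilon$ of $(x^*,\mathbf 1)$ such that Algorithm 2.1 for $\widehat F$, initialized with the exact Jacobian at that point, is well defined and converges superlinearly to $(x^*,\mathbf 1)$. If the machine halts on $m$, the iterates have Q-order $(1+\sqrt5)/2$. Otherwise they have R-order one. Hence no algorithm distinguishes these two outcomes.*

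**Proof.** Let $g$ be the last node of the cycle. It is a unit vector orthogonal to $\mathcal C$ and to $h$, and the edge $g\to d^0$ has label $+$. For a small rational $\delta\le c_0\omega$, start from

$$x=x^*+\delta^3g,\qquad\zeta=\mathbf 1+\delta(\bar v^0+h).$$

The upper left block of the Jacobian is $M+\boldsymbol e_1v^T$, where $v=\delta(\bar v^0+h)+2\delta^3g$.

The last $n$ equations give $\zeta=\mathbf 1$ after one step. The bilinear term vanishes at the starting point, and so does its derivative along the step in $\zeta$. The calculation of Lemma 5.1 therefore gives the new point $x^*+y_0d^0$, with

$$y_0=\frac{\delta^6}{1+\langle v,d^0\rangle}>0.$$

The secant residual is zero outside the first component, where it equals $y_0+y_0^2\|d^0\|^2=O(\delta^6)$. The step has norm at least $\delta$, and its $x$-part lies in $H'$ and has norm $O(\delta^3)$. So the update changes $v$ by a vector of $H'$ of norm $O(\delta^7)$.

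From now on $\zeta=\mathbf 1$, and the $x$-iterates and upper left blocks evolve exactly as for $F_1$. After renumbering, the hypotheses of Lemma 5.2 hold with $\theta=1$, $\eta=\delta$ and $u^0=\delta\bar v^0+O(\delta^3)$. If $K=\infty$, Corollary 5.1 applies.

Suppose that $K<\infty$. As before, $0<y_K\le\delta^2$. The step $s^{K-1}$ is parallel to $t_r-\rho h$ with $\rho=O(\delta)$, and $\|v^{K-1}\|=O(\delta)$. Hence (4) gives

$$\langle v^K,h\rangle=\delta+O(\delta^2)>y_K.$$

By (3), $0<y_{K+1}<y_K$. For $k\ge K$, induction along the loop at $h$ now gives $\langle v^{k+1},h\rangle=y_k+y_{k+1}$ and

$$y_{k+2}=\frac{y_ky_{k+1}}{1+y_k+y_{k+1}}>0.$$

Thus $y_k\to0$. With $q=(1+\sqrt5)/2$, the numbers $L_k=\log(y_{k+1}/y_k^q)$ satisfy $L_{k+1}=(1-q)L_k+o(1)$. Since $|1-q|<1$, they tend to zero, and the Q-order is $q$. □

Finally, we drop the hypothesis of [12] that $A_0$ is close to the Jacobian.

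**Theorem 6.3.** *For the LCP of Theorem 6.1, one can compute from $m$ and a rational $\varepsilon>0$ rational data with*

$$\|x^0-x^*\|\le\varepsilon,\qquad\|A_0-(M-\boldsymbol e_1h^T)\|\le\varepsilon,$$

*such that some $B_k$ is singular if the machine halts on $m$. Otherwise Algorithm 2.1 is well defined and converges superlinearly to $x^*$.*

**Proof.** Use the data of Theorem 6.1 with $\eta=-1$ in place of $\eta=0$. If $K=\infty$, apply Corollary 5.1. Otherwise $1+\langle v^{K-1},h\rangle=0$, so $B_{K-1}$ is singular by Lemma 5.1. □

## 7. Final remarks

The superlinear convergence theorem of [12] treats degenerate and nondegenerate solutions alike. Its refinement by Gay's theorem cannot do so. In our LCP the solution is unique, all generalized Jacobians are nonsingular, and Newton's method reaches the solution locally in one step. Yet Broyden's method carries out an arbitrary computation while it converges. The selected rows hold the current instruction, and the ratios (1), stored in one row of $A_k-M$, hold the counters.

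The lower bound cannot be raised above the halting problem. Once a computable rule for ties is fixed, termination from rational data can always be confirmed by running the algorithm.

The theorems also hold for Schubert's update, which is used in the experiments of [12], provided that no entry of the first row is declared known. The other rows are exact and remain so, and the two updates then coincide.

Our results concern exact arithmetic and specially chosen initial data, and they say nothing about typical runs. We have not estimated the dimension, and the construction uses many degenerate indices. Whether a single degenerate index suffices, and whether the same local results hold for the Fischer reformulation of [12], are questions that we leave open.
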